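# ON THE NUMBER OF SWITCHINGS NEEDED FOR NEARLY OPTIMAL CONTROL OF DARBOUX–GOURSAT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Darboux–Goursat optimization problem in $R^m$ with a distributed control ranging over a compact set. The data are Lipschitz in the independent variables, the state and its first derivatives. We prove that step controls on a suitably chosen grid of $N$ rectangles reach the optimal value up to $O(N^{-\gamma}\log^2N)$, where $\gamma=(m+3)/(4m+8)$. For every $m\ge2$ this exponent is the best possible in this class. An application is given to problems with a small cost of switching.

## Introduction

Consider the classical problem of minimizing an integral functional along the trajectories of a system
$$\dot x=f(t,x,u),\qquad u(t)\in M. \tag{0.1}$$
Without convexity, minimizing controls may have to switch faster and faster. Existence is restored if switchings are charged for [3, 12]. What is lost by limiting their number is also known: under standard regularity assumptions, a relaxed control can be rounded on $n$ intervals with an error $O(1/n)$ [16].

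Idczak, Kibalczyc and Walczak [7] introduced such charges for the system
$$z_{xy}=f(x,y,z,z_x,z_y,u),\qquad z(x,0)=z(0,y)=0,\qquad u(x,y)\in M, \tag{0.2}$$
where $(x,y)\in P=[0,1]^2$ and $z\in R^m$. Put
$$I(u)=\int_P f^0(x,y,z,z_x,z_y,u)\,dx\,dy. \tag{0.3}$$
For $f^0$ independent of $z_x,z_y$, they proved without any convexity that
$$I(u)+\alpha N(u)+\beta S(u),\qquad \alpha,\beta>0, \tag{0.4}$$
attains its minimum. Here $u$ is continuous on each open rectangle of a *grid*, that is, of a product of two finite partitions of $[0,1]$ into intervals. The number of rectangles is $N(u)$, and $S(u)$ is the largest Lipschitz constant of $u$ on one of them.

This leaves open how far such a minimizer is from being optimal for (0.3), and how many rectangles a nearly optimal control needs. Let $V$ be the infimum of $I$ over measurable controls. Let $V_N$ be its infimum over controls that are constant on each rectangle of some grid with at most $N$ rectangles. The analogy with (0.1), applied in each variable, suggests $V_N-V=O(N^{-1/2})$.

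We show that this is false, and find the true exponent for $m\ge2$. It is
$$\gamma=\frac{m+3}{4m+8}=\frac14+\frac1{4(m+2)}. \tag{0.5}$$
For compact $M$ and continuous data that are Lipschitz in $(x,y,z,z_x,z_y)$, we prove that $V_N-V\le CN^{-\gamma}\log^2N$ (Sections 1 and 2). For each $m\ge2$ we construct one such problem, of exactly the type studied in [7], with $V_N-V\ge cN^{-\gamma}(\log N)^{-6}$ for all $N\ge2$ (Section 3). Consequently, for $m\ge2$, the worst loss caused by the charges in (0.4) is $\alpha^{(m+3)/(5m+11)}$, up to logarithms (Section 4).

The closest earlier results are the following. Hante [6] obtained a first-order rounding estimate for semilinear hyperbolic systems with piecewise smooth controls depending on time alone. Pogodaev [14] proved a relaxation theorem of Bogolyubov type for a class of Darboux–Goursat systems, and Chernov [4] studied parametrizations of controls on movable grids. Danilova and Matveev [5] showed that the usual convexity criterion for existence fails for (0.2) because of the dependence of $f$ on $z_x,z_y$. We know of no earlier rate for $V_N-V$ with general nonlinear dependence on these derivatives. Sharp rates for a related but different problem, the particle approximation of stochastic mean field control with Lipschitz costs, were found by Munoz [11].

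The exponent (0.5) arises because $z_x$ may oscillate from one vertical characteristic to the next. At resolution $\rho$ there are about $\rho^{-m-2}$ positions $(x,y,z_x)$. A family of $n\approx\rho^{-m-2}$ characteristics can be balanced at this resolution. An error $\sqrt{\rho/n}$ remains, and $N\approx n^2$.

Several tools are borrowed. A characteristic is treated as an ordinary control system, as in the variational maximum principle [19]. We use Maurey's sampling [13], Beck's partial colouring [1] and rounding at a vertex of a polytope [2]. The repeated thinning of a measure follows [10, 17]; see also [15]. The shifts in Lemma 4 are akin to Krylov's shaking of coefficients [9], and the matrices of Lemma 7 are of Kashin's type [8].

## 1. On the stability of Carathéodory solutions and the rounding of controls

Write $\zeta=(x,y,z,p,q)\in\mathcal X=P\times(R^m)^3$, where $p,q$ stand for $z_x,z_y$. Put $F=(f,f^0)$. We shall assume that
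$$\begin{aligned}
&1^\circ\ \ M\subset R^{r_0}\text{ is nonempty and compact, and }F:\mathcal X\times M\to R^{m+1}\text{ is continuous},\\
&2^\circ\ \ |F(\zeta,u)-F(\zeta',u)|\le L|\zeta-\zeta'|\ \text{ and }\ |F(x,y,0,0,0,u)|\le L .
\end{aligned}\tag{1.1}$$
A *control* is a measurable map $u:P\to M$. The norm of $L^1(P)$ is denoted by $\|\cdot\|$. Positive constants $C,c$ depend only on $m$ and $L$.

For $g\in L^1(P,R^m)$ let
$$Z[g](x,y)=\Big(x,\ y,\ \int_0^x\!\!\int_0^y g,\ \int_0^y g(x,s)\,ds,\ \int_0^x g(s,y)\,ds\Big).$$
Then $\|Z[g]-Z[h]\|\le3\|g-h\|$. By the proof of [7, Theorem 1], the map $g\mapsto f(Z[g],u)$ is a contraction with constant $1/2$ in the norm $\int_Pe^{-k(x+y)}|g|$, provided $k=k(m,L)$ is large. Its fixed point $g_u$ is the mixed derivative of the Carathéodory solution of (0.2). We write $\zeta_u=Z[g_u]=(x,y,z_u,p_u,q_u)$.

**LEMMA 1.** *Let $u$ be a control, let $\hat\zeta:P\to\mathcal X$ be integrable, and put $\hat g=f(\hat\zeta,u)$. Then*
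$$\|\zeta_u-\hat\zeta\|+\Big|I(u)-\int_Pf^0(\hat\zeta,u)\Big|\le C\|Z[\hat g]-\hat\zeta\| .$$

PROOF. The contraction property gives
$$\|g_u-\hat g\|\le C\|f(Z[\hat g],u)-\hat g\|\le CL\|Z[\hat g]-\hat\zeta\|.$$
Now use the Lipschitz continuity of $Z$ and $f^0$. ∎

For $k\ge1+6L$ the contraction preserves the set $\{|g|\le2Le^{k(x+y)}\}$, so all $\zeta_u$ are uniformly bounded. Composing $F$ with the projection of $(z,p,q)$ onto a large ball changes no trajectory and no cost. Hence, enlarging $L$, we may assume until the end of Section 2 that $|F|\le L$.

**LEMMA 2.** *Consider a grid with at most $2n$ intervals in each direction, each of length at most $1/n$. Let $\hat\zeta:P\to\mathcal X$ be constant on its rectangles. If $\|\zeta_u-\hat\zeta\|\le\delta$ and $\delta\ge n^{-2/3}$, then $V_{9n^2}\le I(u)+C\delta$.*

PROOF. Let $k=\lceil n^{2/3}\rceil$. Refine the grid by the *coarse* grid of mesh $1/k$. Let $\Pi$ denote averaging over the resulting *fine* rectangles, of which there are at most $9n^2$. Put $(\bar g,\bar g^0)=\Pi F(\hat\zeta,u)$. We have
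$$\|\bar g-\Pi g_u\|\le L\delta,\qquad \|Z[\Pi g_u]-\Pi\zeta_u\|\le C/n,\qquad \|\Pi\zeta_u-\hat\zeta\|\le\delta .$$
Thus $\|Z[\bar g]-\hat\zeta\|\le C\delta$. Also $\int\bar g^0\le I(u)+L\delta$.

On each fine rectangle, $(\bar g,\bar g^0)$ is a convex combination of finitely many points $F(\hat\zeta,v)$, $v\in M$. Let the coefficients vary, preserving the following quantities:

- the integral of $\bar g^0$ over $P$;
- the integral of $\bar g$ over each intersection of a fine strip with a perpendicular coarse strip.

These are at most $6mnk+1$ linear equations. At a vertex of the resulting polytope, at most $6mnk+1$ rectangles carry more than one positive coefficient.

Use the coefficients of a vertex as probabilities to choose the values of a step control $u'$, independently on the rectangles. Let $\hat g=f(\hat\zeta,u')$. The equations give $|Z[\mathbb E\hat g]-Z[\bar g]|\le C/k$.

Each rectangle on which the choice is not deterministic contributes at most $Cn^{-3}$ to $\mathbb E\int_P|Z[\hat g]-Z[\mathbb E\hat g]|^2$. This quantity is therefore at most $Ckn^{-2}\le Cn^{-4/3}$. Hence $\mathbb E\|Z[\hat g]-\hat\zeta\|\le C\delta$, and Lemma 1 yields $\mathbb EI(u')\le I(u)+C\delta$. ∎

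## 2. On the approximation of the optimal value with a bounded number of switchings

Let $1/\rho$ be a large integer, and put
$$\Lambda=\log(1/\rho),\qquad n=\lceil C_*\rho^{-m-2}\Lambda\rceil,\qquad \delta_k=\Lambda^{3/2}\sqrt{\rho/k}. \tag{2.1}$$
The constant $C_*\ge1$ will be chosen in Lemma 5. We take $\rho$ so small that $n\le\rho^{-m-3}$.

Fix a control $u$. Write $z=z_u$ and $q=q_u$, computed from a Borel version of $g_u$ bounded by $L$. Both functions are then $L$-Lipschitz in $x$ for every $y$.

A *column* is a pair $a=(x_a,v_a)$, where $x_a\in[0,1]$ and $v_a:[0,1]\to M$ is measurable. It determines functions $p_a,g_a,g_a^0$ of $y$ by
$$\dot p_a=g_a,\quad p_a(0)=0,\quad (g_a,g_a^0)(y)=F\big(x_a,y,z(x_a,y),p_a(y),q(x_a,y),v_a(y)\big).$$
For a finitely supported signed measure $\theta=(\theta_a)$ on columns, define
$$I[\theta]=\sum_a\theta_a\int_0^1g_a^0,\qquad \Gamma\theta(x,y)=\sum_{x_a\le x}\theta_a\,(1,g_a(y)),\qquad D(\theta)=\|\Gamma\theta-(x,q)\| .$$
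If $\theta$ is a probability measure, we call it a *mixture*.

**LEMMA 3.** *For a mixture $\theta$ with $k$ atoms there are a control $u'$ and a function $\hat p$ such that*
$$|I(u')-I[\theta]|+\|q_{u'}-q\|+\|p_{u'}-\hat p\|\le C_1D(\theta),\qquad C_1=C_1(m,L).$$
*The function $\hat p$ is $L$-Lipschitz in $y$, and independent of $x$ on each of $k$ vertical strips covering $P$.*

PROOF. Order the atoms by $x_a$, and allot to them consecutive intervals of lengths $\theta_a$. Let $a(x)$ be the atom whose interval contains $x$. With $a=a(x)$, put
$$u'=v_a(y),\qquad \hat p=p_a(y),\qquad \hat\zeta=(x_a,y,z(x_a,y),p_a(y),q(x_a,y)).$$
Then $\hat g=f(\hat\zeta,u')=g_{a(x)}(y)$, so $\int_0^y\hat g=\hat p$.

Let $\Theta(x)=\sum_{x_a\le x}\theta_a$. We have
$$\int_0^1|x_{a(x)}-x|\,dx=\int_0^1|\Theta(x)-x|\,dx\le D(\theta),\qquad \int_0^{\Theta(x)}\hat g(s,y)\,ds=\sum_{x_a\le x}\theta_ag_a(y).$$
Hence $\|\int_0^x\hat g-q\|\le CD(\theta)$. Integration in $y$ gives the same bound for $\|\int_0^x\int_0^y\hat g-z\|$. Thus $\|Z[\hat g]-\hat\zeta\|\le CD(\theta)$, and Lemma 1 applies. ∎

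We shall remove atoms from a mixture while increasing
$$\mathcal E(\theta)=I[\theta]+2C_1D(\theta)$$
only slightly. Fix a mixture $\theta$.

Partition $[0,1]$ into intervals $\Delta_j$ of length $\rho$ with left ends $j\rho$. Write $\bar x=i\rho$ for $x\in\Delta_i$. Partition $R^m$ into cubes $Q$ of side $\rho$. A *cell* is a triple $E=(i,j,Q)$, and an atom $a$ belongs to $E$ if $x_a\in\Delta_i$ and $p_a(j\rho)\in Q$. We keep only the nonempty cells. There are at most $C\rho^{-m-2}$ of them.

For $y\in\Delta_j$, let $E(a,y)$ be the cell with second index $j$ that contains $a$. Let $(\bar g_E,\bar g_E^0)(y)$ be the $\theta$-weighted mean of $(g_a,g_a^0)(y)$ over $a\in E$. Put
$$(d_a,d_a^0)(y)=(g_a,g_a^0)(y)-(\bar g_E,\bar g^0_E)(y),\qquad E=E(a,y).$$

For a measurable $\mu:P\to R^m$, let $[\mu]$ be the least common bound for the uniform norms and the Lipschitz constants of all the functions $\mu(\cdot,y)$. When $[\mu]<\infty$, define
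$$\Phi_\mu(a)=\int_0^1\big(g_a^0+\langle\mu(x_a,y),g_a\rangle\big)dy,\qquad r_a=\Phi_\mu(a)-\inf_v\Phi_\mu(x_a,v),\qquad R(\mu)=\sum_a\theta_ar_a .$$
Thus $R(\mu)\ge0$ measures how far the atoms are from being optimal for the cost $\Phi_\mu$.

Finally, for $\lambda^0\in R$ and a family $\lambda=(\lambda_E)$ of vectors in $R^m$, introduce the seminorm
$$\Psi(\mu,\lambda,\lambda^0)=[\mu]+\frac1\rho\sum_a\theta_a\int_0^1\big|\lambda^0d_a^0+\langle\lambda_{E(a,y)}+\mu(\bar x_a,y),d_a\rangle\big|\,dy .$$
The next lemma says that nearly optimal columns in one cell admit a common adjoint vector.

**LEMMA 4.** *If $[\mu]\le2C_1$, there is $\lambda$ with $|\lambda_E|\le C$ and $\Psi(\mu,\lambda,1)\le C(1+R(\mu)/\rho)$.*

PROOF. Fix $i$ and put $\xi=i\rho$. For $\pi\in R^m$ let
$$(b,b^0)(y,\pi,v)=F(\xi,y,z(\xi,y),\pi,q(\xi,y),v),\qquad l=b^0+\langle\mu(\xi,y),b\rangle .$$
Consider an auxiliary problem with time $s\in[0,1]$. For $s\in\Delta_j$, a control value is a measurable function $v:\Delta_j\to M$. The velocity and the running cost are
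$$(\bar b,\bar l)=\rho^{-1}\int_{\Delta_j}(b,l)(y,\pi,v(y))\,dy .$$
Let $W(s,\pi)$ be the infimum of the cost on $[s,1]$, starting from $\pi$, over controls that are piecewise constant in time.

The function $W$ is $C$-Lipschitz, and $W(1,\cdot)=0$. At each point of differentiability with $s$ interior to $\Delta_j$, dynamic programming gives
$$W_s+\rho^{-1}\int_{\Delta_j}\big(l+\langle W_\pi,b\rangle\big)(y,\pi,v(y))\,dy\ge0\qquad\text{for every }v. \tag{2.2}$$
Moreover,
$$W(0,0)\ge\inf_v\Phi_\mu(x,v)-C\rho\qquad(x\in\Delta_i). \tag{2.3}$$

To prove (2.3), take an auxiliary trajectory $\pi(\cdot)$ with $\pi(0)=0$. On $\Delta_j$ it uses finitely many control values, for certain fractions of the time. By Lyapunov's convexity theorem, the corresponding convex combination of the integrals $\int_{\Delta_j}(b,l)(y,\pi(j\rho),v(y))dy$ is attained by a single function on $\Delta_j$. Join these functions into a column at $x$.

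The distances $\varepsilon_j$ between the two trajectories at the times $j\rho$ satisfy $\varepsilon_{j+1}\le(1+C\rho)\varepsilon_j+C\rho^2$. Hence $\varepsilon_j\le C\rho$, and the costs differ by at most $C\rho$. This proves (2.3).

Let $a$ be an atom with $x_a\in\Delta_i$. Put $l_a=g_a^0+\langle\mu(\xi,\cdot),g_a\rangle$, and let $\tilde p_a$ interpolate $p_a$ linearly between the points $j\rho$. Put $\rho'=(L+\sqrt m)\rho$. If $s,y\in\Delta_j$ and $|\pi-\tilde p_a(s)|\le\rho'$, then
$$|(b,l)(y,\pi,v_a(y))-(g_a,l_a)(y)|\le C\rho. \tag{2.4}$$
By (2.2), with a suitable constant $C'$, the function
$$e_a(s,\pi)=C'\rho+W_s(s,\pi)+\rho^{-1}\int_{\Delta_j}\big(l_a+\langle W_\pi(s,\pi),g_a\rangle\big)dy$$
is nonnegative at all such points of differentiability.

For almost every $\eta$ with $|\eta|\le\rho'$, the chain rule applies to $W(s,\tilde p_a(s)+\eta)$ at almost every $s$. Together with (2.3), it gives
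$$\int_0^1e_a(s,\tilde p_a(s)+\eta)\,ds=C'\rho-W(0,\eta)+\int_0^1l_a\le r_a+C\rho .$$
If $a\in(i,j,Q)$ and $s\in\Delta_j$, the ball of radius $\rho'$ about $\tilde p_a(s)$ contains $Q$. Average over $\eta$, discard the nonnegative contribution from outside these cubes, and sum over all atoms with weights $\theta_a$. We obtain
$$\sum_{E=(i,j,Q)}\rho^{-m}\int_{\Delta_j\times Q}\sum_{a\in E}\theta_ae_a\le C(R(\mu)+\rho). \tag{2.5}$$

For each cell choose a point of differentiability $(s_E,\pi_E)$, interior to $\Delta_j\times Q$, at which the integrand does not exceed its mean. Put
$$\lambda_E=W_\pi(s_E,\pi_E),\qquad \psi_a=l_a+\langle\lambda_E,g_a\rangle,\qquad \psi=\min_{a\in E}\psi_a .$$
Apply (2.2) with $v(y)=v_{a(y)}(y)$, where $a(y)$ is the first atom attaining this minimum. By (2.4), $W_s(s_E,\pi_E)+\rho^{-1}\int_{\Delta_j}\psi\ge-C\rho$. Therefore
$$\int_{\Delta_j}(\psi_a-\psi)\le\rho\,e_a(s_E,\pi_E)+C\rho^2 .$$
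If $\bar\psi$ is the weighted mean of the $\psi_a$, then
$$\sum_{a\in E}\theta_a|\psi_a-\bar\psi|\le2\sum_{a\in E}\theta_a(\psi_a-\psi).$$
Since $\psi_a-\bar\psi=d_a^0+\langle\lambda_E+\mu(\xi,\cdot),d_a\rangle$, the assertion follows from (2.5). ∎

**LEMMA 5.** *Let $\theta$ have $k$ atoms, $n\le k\le n^2$. There are $\epsilon_a\in\{-1,0,1\}$, at least $k/16$ of them equal to $-1$, such that*
$$\Big|\sum_a\epsilon_a\theta_a\Big|+\int_0^1\Big|\sum_{x_a\le x}\epsilon_a\theta_a\Big|dx\le C\delta_k, \tag{2.6}$$
*and, with a constant $C_2=C_2(m,L)$,*
$$\Big|\sum_a\epsilon_a\theta_a\Phi_\mu(a)\Big|\le C_2\delta_k\big(1+R(\mu)/\rho\big)\qquad\text{whenever }[\mu]\le2C_1. \tag{2.7}$$

PROOF. Each of the $k'=\lceil k/2\rceil$ lightest atoms has weight at most $2/k$. Give these atoms independent random signs $\sigma_a$, and put $\sigma_a=0$ for the others. Define
$$U(\sigma)=\Big\|\sum_{\bar x_a\le x<x_a}\sigma_a\theta_a(1,g_a(y))\Big\|,\qquad T_\sigma(\mu)=\sum_a\sigma_a\theta_a\int_0^1\langle\mu(\bar x_a,y),d_a(y)\rangle dy .$$
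By orthogonality of the signs, $\mathbb EU^2\le C\rho/k$.

*Step 1: an estimate for $T_\sigma$.* Fix $y$. Let $\mathcal B$ be the set of $1$-Lipschitz functions $\phi:[0,1]\to R^m$ bounded by $1$. Put
$$X(\phi)=\sum_a\sigma_a\theta_a\langle\phi(\bar x_a),d_a(y)\rangle,\qquad N_y(\phi)=\sum_a\theta_a|\langle\phi(\bar x_a),d_a(y)\rangle| .$$
Suppose that $N_y(\phi),N_y(\phi')\le s$ and $\sup|\phi-\phi'|\le\eta$. Then $X(\phi)-X(\phi')$ has variance at most $Ck^{-1}\min(s\eta,\eta^2)$.

For $\eta\le1$, each subset of $\mathcal B$ has a uniform $\eta$-net with at most $e^{C/\eta}$ elements. The largest modulus of $h$ Rademacher sums with variances at most $v$ has $L^2$ norm at most $C\sqrt{v\log2h}$. Chaining over $\eta=1,\frac12,\frac14,\dots$ gives, for $s\ge\rho$,
$$\Big(\mathbb E\sup_{N_y(\phi)\le s}X(\phi)^2\Big)^{1/2}\le Ck^{-1/2}\sum_\eta\min(\sqrt s,\sqrt\eta)\le C\Lambda\sqrt{s/k}.$$
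Put
$$Y(y)=\sup_{\phi\in\mathcal B}\frac{|X(\phi)|}{\sqrt{\rho+N_y(\phi)}}.$$
Summing over the $O(\Lambda)$ relevant values $s=\rho,2\rho,4\rho,\dots$, we find $\mathbb EY(y)^2\le C\Lambda^3/k$.

Consequently, at least half of the sign vectors satisfy $U(\sigma)\le C\delta_k$ and $\int Y^2dy\le C\Lambda^3/k$. Call them *admissible*. For these, the Cauchy–Schwarz inequality and homogeneity give
$$|T_\sigma(\mu)|\le C\delta_k\Psi(\mu,0,0).$$

*Step 2: extension.* By the Hahn–Banach theorem, for each admissible $\sigma$ there is a vector $h_\sigma$ such that
$$|T_\sigma(\mu)+\langle h_\sigma,(\lambda,\lambda^0)\rangle|\le C\delta_k\Psi(\mu,\lambda,\lambda^0)\qquad\text{for all }\mu,\lambda,\lambda^0. \tag{2.8}$$
Taking $\mu=0$ shows that the coordinates of $h_\sigma$ are bounded by $C\delta_k/\rho\le C$.

*Step 3: the pigeonhole principle.* List the coordinates of $h_\sigma$, the number $I[\sigma\theta]$, and the cell sums $\sum_{a\in E}\sigma_a\theta_a$. These are at most $C\rho^{-m-2}$ numbers, all bounded by $C$. Recording each with precision $n^{-3}$ divides the admissible vectors into at most $\exp(C\rho^{-m-2}\Lambda)$ classes. Choose $C_*$ so that this is at most $e^{n/100}$.

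Some class has at least $2^{k'-1}e^{-k/100}$ members. A Hamming ball of radius $k'/4$ has at most $2^{k'}e^{-k'/8}$ points. So the class contains vectors $\sigma,\sigma'$ which differ in more than $k/8$ places. Take $\epsilon=\pm(\sigma-\sigma')/2$, with the sign for which at least $k/16$ entries equal $-1$.

Then $U(\epsilon)\le C\delta_k$. The number $I[\epsilon\theta]$ and all cell sums of $\epsilon\theta$ have modulus at most $n^{-3}$. This gives (2.6), because $\sum_{\bar x_a\le x}\epsilon_a\theta_a$ is a sum of at most $Cn$ cell sums and $n^{-2}\le\delta_k$.

Finally,
$$\begin{aligned}\sum_a\epsilon_a\theta_a\Phi_\mu(a)={}&I[\epsilon\theta]+\int_P\Big\langle\mu_x,\sum_{\bar x_a\le x<x_a}\epsilon_a\theta_ag_a\Big\rangle\\&+\sum_{E=(i,j,Q)}\Big(\sum_{a\in E}\epsilon_a\theta_a\Big)\int_{\Delta_j}\langle\mu(i\rho,y),\bar g_E\rangle dy+T_\epsilon(\mu).\end{aligned}$$
The first three terms are $O(\delta_k)$. By (2.8) for $\sigma$ and $\sigma'$, with $\lambda$ from Lemma 4,
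$$|T_\epsilon(\mu)|\le C\delta_k\Psi(\mu,\lambda,1)+Cn^{-2}.$$
This proves (2.7). ∎

We now cancel the term $R(\mu)$ in (2.7) by adding new columns of small total weight.

**LEMMA 6.** *If $\theta$ has $k$ atoms, $n\le k\le n^2$, there is a mixture $\theta'$ with at most $31k/32$ atoms and $\mathcal E(\theta')\le\mathcal E(\theta)+C\delta_k$.*

PROOF. Put $t=C_2\delta_k/\rho$. Let $\nu$ range over the convex set of mixtures under which $x_a$ has the same distribution as under $\theta$. Put
$$\tau_\nu=\epsilon\theta+t(\nu-\theta).$$
Write $\Gamma'$ for the last $m$ components of $\Gamma$. For $\phi\in L^\infty(P,R^m)$ with $|\phi|\le2C_1$, the function $\mu(x,y)=\int_x^1\phi(s,y)ds$ satisfies $[\mu]\le2C_1$. Hence, by (2.7),
$$\inf_\nu\Big(I[\tau_\nu]+\int_P\langle\phi,\Gamma'\tau_\nu\rangle\Big)=\sum_a\epsilon_a\theta_a\Phi_\mu(a)-tR(\mu)\le C_2\delta_k .$$

The expression in brackets is affine in each of $\nu,\phi$, and weak\* continuous in $\phi$, which ranges over a weak\* compact convex set. The minimax theorem [18] therefore allows us to interchange $\sup_\phi$ and $\inf_\nu$. The first component of $\Gamma\tau_\nu$ is controlled by (2.6). So for some $\nu$,
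$$I[\tau_\nu]+2C_1\|\Gamma\tau_\nu\|\le C\delta_k .$$

Replace $\nu$ by the empirical measure $\nu'$ of $\lfloor k/32\rfloor$ independent samples from $\nu$. The expected change of the left side is at most $Ct/\sqrt k\le C\delta_k$. Thus, for some outcome, the nonnegative measure
$$\theta+\frac{\tau_{\nu'}}{1+t}=\frac{(1+\epsilon)\theta+t\nu'}{1+t}$$
has $\mathcal E\le\mathcal E(\theta)+C\delta_k$. It has at most $k-k/16+k/32$ atoms. Its mass is $1+O(\delta_k)$ by (2.6), so normalizing it changes $\mathcal E$ by $O(\delta_k)$. ∎

We can now prove

**THEOREM 1.** *Let $m\ge1$, and let assumptions (1.1) hold. Then, with $\gamma=(m+3)/(4m+8)$,*
$$0\le V_N-V\le C(m,L)\,N^{-\gamma}\log^2N\qquad(N\ge2).$$

PROOF. Let $u$ be any control. For almost every $x$, the column $(x,u(x,\cdot))$ has the trajectory $p_u(x,\cdot)$. Sample $n^2$ such columns, with $x$ uniformly distributed. For some outcome, their empirical mixture has $\mathcal E\le I(u)+C/n$.

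Apply Lemma 6 until fewer than $n$ atoms remain. The errors are dominated by a geometric series, so the final mixture satisfies $\mathcal E(\theta)\le I(u)+C\delta_n$. The control $u'$ of Lemma 3 satisfies
$$V\le I(u')\le\mathcal E(\theta)-C_1D(\theta).$$
This bounds $D(\theta)$ as well, and hence
$$I(u')-V+\|q_{u'}-q_u\|+\|p_{u'}-\hat p\|\le C(I(u)-V+\delta_n). \tag{2.9}$$

Start from a control with $I(u)\le V+\delta_n$. Then apply (2.9) to $u'$ with the roles of $x$ and $y$ exchanged. We obtain a control $u''$ with
$$I(u'')-V+\|p_{u''}-\hat p\|+\|q_{u''}-\hat q\|\le C\delta_n .$$
Here $\hat q$ is $L$-Lipschitz in $x$, and independent of $y$ on each of at most $n$ horizontal strips.

Add the points $j/n$ to both partitions. Since $z_{u''}$ is Lipschitz, $\zeta_{u''}$ is within $C\delta_n$ in $L^1$ of a step function on the resulting grid. Also $\rho\ge n^{-1/3}$, so $\delta_n\ge n^{-2/3}$. Lemma 2 and (2.1) give
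$$V_{9n^2}-V\le C\delta_n\le Cn^{-2\gamma}\Lambda^{1+2\gamma}.$$
Since $\gamma\le1/3$, it remains to take the largest integer $1/\rho$ for which $9n^2\le N$. Bounded values of $N$ are absorbed in the constant. ∎

**REMARK 1.** If $F$ does not depend on $p,q$, the rate $O(N^{-1/2})$ does hold. On each square of the uniform $n\times n$ grid, replace $u$ by its value at an independent random point of that square. The residual in the integral equation for $z$ then has expected norm $O(1/n)$. The slower rate found below is thus caused by the derivatives.

## 3. An optimal control problem which requires many switchings

In this section $m\ge2$ and $M=\{-1,0,1\}^m$. Constants depend only on $m$, and the notation of Section 2 is no longer in force. We write $p=(p^1,p')$, with $p'\in R^{m-1}$. For a finite vector $\xi$, let $\xi^\circ$ denote $\xi$ with the mean of its coordinates subtracted.

**LEMMA 7.** *There are an even integer $C_0\ge4$ and a number $c_0>0$ such that, for each $d\ge2$, there exist $C_0d\times d$ matrices $A,B$ with the following properties.*

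*(i) The entries of $A$ are $\pm1$. For every $\xi$, a fraction at least $2c_0$ of the coordinates of $A\xi$ have modulus at least $c_0|\xi|_2$.*

*(ii) The entries of $B$ are $0,\pm1$. Each row sums to zero, and the rows form pairs of opposite vectors. For every $\xi$, a fraction at least $2c_0$ of the coordinates of $B\xi$ have modulus at least $c_0|\xi^\circ|_2$.*

PROOF. For independent signs $\epsilon_i$, the Paley–Zygmund inequality gives $|\sum\epsilon_i\xi_i|\ge|\xi|_2/2$ with probability at least $3/16$.

Let $\tau$ be an independent uniform permutation. The variable $|\xi-\xi\circ\tau^{-1}|_2^2$ has mean $2|\xi^\circ|_2^2$ and is at most $4|\xi^\circ|_2^2$. So it is at least $|\xi^\circ|_2^2$ with probability at least $1/3$. Hence the row $b_i=(\epsilon_i-\epsilon_{\tau(i)})/2$ satisfies $|\langle b,\xi\rangle|\ge|\xi^\circ|_2/4$ with probability at least $1/16$.

The sets $\{b:|\langle b,\xi\rangle|\ge t\}$ form a class of Vapnik–Chervonenkis dimension $O(d)$. For $h$ independent samples, the expected largest deviation of frequencies from probabilities on such a class is $O(\sqrt{d/h})$ [20, Section 8.3]. Take $C_0$ large and $c_0=1/64$. Sample $C_0d$ sign rows for $A$. For $B$, sample $C_0d/2$ rows $b$ and adjoin their negatives. ∎

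We first construct a cost for the equation $z_{xy}=u$. There will be $m+1$ levels of characteristics carrying labels. If the cost is small, equidistribution of the labels at one level will force it at the next, where there are $H$ times as many labels.

For an integer $H\ge8$ put
$$K=C_0H,\qquad J=C_0K,\qquad \rho=\frac1{100(m+1)J},\qquad w=\frac\rho K .$$
For $0\le r\le m$ and $1\le i\le J$, let $T_{ri}$ and $T^*_{ri}$ be the closed intervals of radii $2\rho$ and $\rho$ about
$$t_{ri}=\tfrac12+6\rho(2Jr+i).$$
They lie in $[\frac12,\frac34]$, and their ends are multiples of $\rho$.

Define $k(x)\in\{1,\dots,K\}$ by $k(x)-1\equiv\lfloor x/w\rfloor\pmod K$. With $e=(1,0,\dots,0)\in R^{m-1}$, let
$$\Pi_r=\{\pi\in\{1,\dots,H\}^m:\pi^1=\dots=\pi^{m-r}=1\},$$
$$b(k,\pi)=4\rho\pi'+w\big(2\pi^1+(k\bmod2)\big)e .$$
Note that $b(k,\pi)\in4\rho\pi'+[0,\rho]e$.

Take from Lemma 7 a $J\times K$ matrix $A$. For $1\le r\le m$, take a matrix $B^r$ with columns indexed by $\pi\in\Pi_r$ and rows indexed by $(l,\kappa)\in\{1,\dots,K\}\times\Pi_{r-1}$. Arrange that the rows $(l,\kappa)$ and $(l+1,\kappa)$ are opposite for odd $l$.

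Consider the points $(x,y,p,q,u)$ for which there are $r\ge1$, $i$, $j$, $\pi\in\Pi_r$ and $\kappa\in\Pi_{r-1}$ such that, with $k=k(x)$ and $l=k(y)$,
$$\begin{gathered}(x,y)\in T_{ri}\times T_{r-1,j},\qquad u=\big(A_{jk}B^r_{(l,\kappa),\pi},\,0\big),\\ |p^1-4\rho\pi^1-\rho A_{jk}|\le w,\qquad p'=b(k,\pi),\qquad q=(4\rho l,\,b(l,\kappa)).\end{gathered}\tag{3.1}$$
Let $\Sigma$ be the closure of this set together with its image under $(x,y,p,q)\mapsto(y,x,q,p)$. Let $\Omega$ be the union of the rectangles in (3.1) and their mirror images. Define
$$\begin{aligned}\ell(x,y,p,q,u)={}&\min\big\{\operatorname{dist}((x,y),R^2\setminus\Omega),\ \operatorname{dist}((x,y,p,q,u),\Sigma)\big\}\\&+|u'|\operatorname{dist}\big((x,y),R^2\setminus(\tfrac14,1)^2\big).\end{aligned}$$
This function is nonnegative, invariant under the above reflection, and zero on $\partial P$. Its bound and its Lipschitz constant are at most $C$, independently of $H$.

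**LEMMA 8.** *For $p=\int_0^yu$ and $q=\int_0^xu$, the infimum of $\int_P\ell$ over all controls is zero.*

PROOF. Divide each $T_{ri}$ into very short equal intervals, and label them cyclically by the elements of $\Pi_r$. Use these labels on both axes. Define $u$ on $\Omega$ by (3.1) and its mirror image.

On the vertical line through $x\in T_{ri}$, use the heights $y\le1/4$ to bring $p'$ to its prescribed value. Use the heights lying in none of the intervals $T$ to bring $p^1$ to the central value required on the next rectangle.

There is enough time for this. Within a level, the gaps have length $2\rho$, and the required changes are at most $2\rho$. The initial interval and the gaps between levels are longer than $6\rho J$, while all prescribed coordinates lie in $[0,4\rho K+\rho]$.

Treat horizontal lines symmetrically, and put $u=0$ elsewhere. These instructions do not interfere: the vertical ones act only where $x$ belongs to an interval $T$ and $y$ does not.

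Now let the labelling become finer, and consider $T_{ri}\times T_{r-1,j}$. The rows of $B^r$ sum to zero, so $q^1=4\rho l+o(1)$. The rows are paired, so $p^1$ returns to its central value, up to $o(1)$, after every two intervals of length $w$. It therefore stays within $w+o(1)$ of that value. Hence $\int_P\ell\to0$. ∎

**LEMMA 9.** *Let $u$ be a control, and let $p,q$ be bounded measurable functions, absolutely continuous in $y$ and in $x$ respectively, with $p_y=q_x=u$. Suppose that $p(\cdot,\frac12)$ is a step function with at most $cK^{m+2}$ steps. Then*
$$\mathcal L:=\int_P\ell(x,y,p,q,u)\ge cK^{-(m+3)/2}.$$

PROOF. We may assume that $\eta:=K^{(m+3)/2}\mathcal L\le1$. Note that $\mathcal L/w\le C\eta$. Write $\ell(x,y)$ for the integrand.

On a product of two intervals $T^*$ of adjacent levels, $\ell$ is at least the minimum of $\rho$ and the distance to $\Sigma$. A point of $\Sigma$ at distance less than $\rho$ lies over the same rectangle of $\Omega$.

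*Step 1: labels.* The sets
$$S_{k\pi}=\overline{\{x:k(x)=k\}}\times\{b(k,\pi)\},\qquad\pi\in\Pi_r,$$
are at mutual distances at least $w$. The *label* of $x\in T^*_{ri}$ is the index $(k,\pi)$ of the set nearest to $(x,p'(x,\frac12))$, with ties broken lexicographically. Let $\operatorname d(x)$ be the distance to that set.

Let $\nu_{ri}$ be the distribution of the label under the probability density
$$\chi_{ri}(x)=\rho^{-1}(1-|x-t_{ri}|/\rho)_+ .$$
Let $e_r$ be the mean over $i$ of the $\ell^1$ distance from $\nu_{ri}$ to the uniform distribution. Define labels, $\tilde\nu_{rj}$ and $\tilde e_r$ for horizontal lines in the same way.

For $x,y\in[\frac12,\frac34]$, the second term of $\ell$ gives
$$|p'(x,y)-p'(x,\tfrac12)|\le\vartheta(x):=4\int_0^1\ell(x,s)\,ds .$$
Let $\tilde\vartheta(y)$ be the analogous bound for $q'$. If $y$ lies in an interval $T^*$ of an adjacent level, then $\min(\rho,\operatorname d(x))\le\ell(x,y)+\vartheta(x)$. These intervals have total length at least $c$, so
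$$\min(\rho,\operatorname d(x))\le C\vartheta(x).$$

If the first component of the label differs from $k(x)$, then $\operatorname d(x)\ge\operatorname{dist}(x,w\mathbb Z)$. For every $s>0$, such points $x$ therefore have measure at most $C(s+\mathcal L/(sw))$. Hence their measure is at most $C\sqrt\eta$.

The function $k(x)$ is uniformly distributed under $\chi_{ri}$, and $J^{-1}\sum_i\chi_{ri}\le C$. It follows that
$$e_r\le\frac1J\sum_i|\nu^\circ_{ri}|_1+C\sqrt\eta, \tag{3.2}$$
where $\circ$ means centring in $\pi$ for each fixed $k$. In particular, $e_0,\tilde e_0\le C\sqrt\eta$.

*Step 2: one rectangle.* Fix $r\ge1$. We drop the level indices: $i$ refers to level $r$ on the $x$-axis, and $j$ to level $r-1$ on the $y$-axis. Put
$$\mathcal L_{ij}=\rho^{-2}\int_{T_i^*\times T_j^*}\ell+\rho^{-1}\int_{T_i^*}\vartheta+\rho^{-1}\int_{T_j^*}\tilde\vartheta .$$
The mean of $\mathcal L_{ij}$ over $i,j$ is at most $C\mathcal L$.

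Call the following sets *sites*:
$$\{p:|p^1-4\rho\pi^1-\rho s|\le w,\ p'\in4\rho\pi'+[0,\rho]e\},\qquad\pi\in\Pi_r,\ s=\pm1,$$
$$\{q:q^1=4\rho l,\ q'\in4\rho\kappa'+[0,\rho]e\},\qquad\lambda=(l,\kappa),\ \kappa\in\Pi_{r-1}.$$
Within each family they are at least $\rho$ apart; for the second, recall that $\kappa^1=1$.

Call $x\in T_i^*$ *steady* if $p(x,y)$ stays within $\rho/4$ of a single site for all $y\in T_j^*$. Denote that site by $(\pi(x),s(x))$. Define steady points $y$ and their sites $\lambda(y)$ likewise. To the other points assign a fixed site.

If $x$ is not steady, then by continuity $p(x,y)$ is at distance at least $\rho/4$ from every site for some $y$. Thus $\int_{T_j^*}\ell(x,y)dy\ge c\rho^2$. So the unsteady $x$ have $\chi_i$-measure at most $C\mathcal L_{ij}/\rho$. The same holds for the unsteady $y$ under $\chi_j$.

If $x,y$ are steady and $\ell(x,y)<\rho/4$, the nearest point of $\Sigma$ has the same sites and the same value of $u$. Then $u^1=s(x)B_{\lambda(y),\pi(x)}$. Hence
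$$\iint|u^1-s(x)B_{\lambda(y),\pi(x)}|\,\chi_i(x)\chi_j(y)\,dx\,dy\le C\mathcal L_{ij}/\rho .$$
For steady $y$ with site $(l,\kappa)$ we have $|q^1-4\rho l|\le\ell$. Integration by parts gives
$$\Big|\int\chi_iu^1dx\Big|=\Big|\int\chi_i'\,(q^1-4\rho l)\,dx\Big|\le\rho^{-2}\int_{T_i^*}\ell\,dx .$$

Let $\beta_{ij}$ be the distribution of $\lambda(y)$ under $\chi_j$, and put
$$\xi_{ij}(\pi)=\int_{\{\pi(x)=\pi\}}s(x)\chi_i(x)\,dx .$$
The preceding estimates yield
$$\sum_\lambda\beta_{ij}(\lambda)\,|(B\xi_{ij})_\lambda|\le C\mathcal L_{ij}/\rho. \tag{3.3}$$

Next we compare sites with labels. Outside a set of $\chi_i\chi_j$-measure at most $C\mathcal L_{ij}/w$, both $x$ and $y$ are steady, and $\ell(x,y)$, $\vartheta(x)$, $\tilde\vartheta(y)$ are all less than $w/4$. At such a point, let $k,\pi,l,\kappa$ be the indices of a nearest point of $\Sigma$. By the separation of the sets $S_{k\pi}$, the labels of $x$ and $y$ are $(k,\pi)$ and $(l,\kappa)$. Their sites are $(\pi,A_{jk})$ and $(l,\kappa)$. Therefore
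$$\Big|\xi_{ij}-\sum_kA_{jk}\nu_i(k,\cdot)\Big|_1+|\beta_{ij}-\tilde\nu_j|_1\le C\mathcal L_{ij}/w. \tag{3.4}$$

*Step 3: passage to the next level.* Call $(i,j)$ *good* if $\beta_{ij}$ is within $c_0$ of the uniform distribution in $\ell^1$. For a good pair, Lemma 7(ii) and (3.3) give $|\xi^\circ_{ij}|_2\le C\mathcal L_{ij}/\rho$. There are at most $K^m$ coordinates, so (3.4) yields
$$\sum_\pi\Big|\sum_kA_{jk}\nu_i^\circ(k,\pi)\Big|\le C(K^{m/2+1}+K^2)\mathcal L_{ij}\le CK^{m/2+1}\mathcal L_{ij}. \tag{3.5}$$
The last inequality uses $m\ge2$.

Call $i$ *good* if $(i,j)$ fails to be good for at most $c_0J$ indices $j$. Let $i$ be good. By Lemma 7(i), for each $\pi$ there are at least $c_0J$ good pairs $(i,j)$ for which the inner sum in (3.5) has modulus at least $c_0K^{-1/2}|\nu_i^\circ(\cdot,\pi)|_1$. Summing (3.5) over the good pairs, we get
$$|\nu_i^\circ|_1\le CK^{(m+3)/2}\,\frac1J\sum_j\mathcal L_{ij}.$$

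By (3.4) and Markov's inequality, the fraction of indices $i$ which are not good is at most $C(\tilde e_{r-1}+\eta)$. For them we use $|\nu_i^\circ|_1\le2$. Thus (3.2) gives
$$e_r\le C(\tilde e_{r-1}+\sqrt\eta).$$
By symmetry, $\tilde e_r\le C(e_{r-1}+\sqrt\eta)$. After $m$ steps, $e_m\le C\sqrt\eta$.

*Step 4: counting.* If $\eta$ is small enough, then $e_m\le1/2$. So $\nu_{mi}(k,\pi)>0$ for at least $JKH^m/2$ triples $(i,k,\pi)$.

On an interval where $k(x)$ and $p(x,\frac12)$ are constant, the label takes at most three values. Indeed, its first component is $k(x)$ or $k(x)\pm1\pmod K$, and this component determines the second. If $p(\cdot,\frac12)$ has $n$ steps, we obtain
$$3(n+2JK)\ge JKH^m/2 .$$
Since $H^m\ge64$, this is impossible when $n\le cK^{m+2}$ with $c$ small. ∎

On the basis of these lemmas we obtain

**THEOREM 2.** *Let $m\ge2$, $M=\{-1,0,1\}^m$ and $f^0=z^1-(1-x)(1-y)u^1$. There is a function $f$ such that (1.1) holds, $V=0$, and*
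$$V_N\ge c\,N^{-\gamma}(\log N)^{-6}\qquad\text{for all }N\ge2 .$$

PROOF. For $s\ge3$, let $\ell_s$ be the function $\ell$ for $H=2^s$. Place squares $[a_s,a_s+s^{-2}]^2$ consecutively along the diagonal of $[0,\frac12]^2$. On the $s$-th square put
$$\ell^*=s^{-2}\ell_s\big(s^2(x-a_s),\,s^2(y-a_s),\,s^2p,\,s^2q,\,u\big),$$
and put $\ell^*=0$ elsewhere. This function is bounded and Lipschitz.

Let $I^*(u)=\int_P\ell^*(Z[u],u)$. Using Lemma 8 on each square, with $u=0$ outside the squares, we get $\inf I^*=0$.

A grid with at most $N$ rectangles has at most $\sqrt N$ intervals in one direction. By symmetry, we may assume that it is the $x$-direction. Choose the least $s$ for which Lemma 9 admits $\sqrt N$ steps. Then $K\le CN^{1/(2m+4)}$ and $s\le C\log N$. For every step control on this grid, Lemma 9 on the rescaled $s$-th square gives
$$I^*(u)\ge cs^{-6}K^{-(m+3)/2}\ge cN^{-\gamma}(\log N)^{-6}.$$

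Now take $f=u+(\ell^*,0,\dots,0)$, and put $I'(u)=\int_P\ell^*(\zeta_u,u)$. Since $\int_Pz^1=\int_P(1-x)(1-y)z^1_{xy}$, we have
$$I(u)=\int_P(1-x)(1-y)\,\ell^*(\zeta_u,u),\qquad\text{so}\qquad \tfrac14I'(u)\le I(u)\le I'(u).$$
The equation gives $\|\zeta_u-Z[u]\|\le3I'(u)$. Lemma 1 with $\hat\zeta=Z[u]$ gives $\|\zeta_u-Z[u]\|\le CI^*(u)$. As $\ell^*$ is Lipschitz, it follows that $cI^*\le I\le CI^*$. ∎

**REMARK 2.** For $m=1$, Theorem 1 gives the exponent $1/3$, and we do not know whether it is sharp. We have not determined the exact powers of the logarithms. The function $f$ in Theorem 2 is only Lipschitz, and no lower bound is claimed for smoother data.

## 4. Application to the problem with cost of rapid variation of control

Let $V(\alpha,\beta)$ be the infimum of (0.4) over piecewise continuous distributed controls with $S(u)<\infty$. The additional controls $u_1(x),u_2(y)$ allowed in [7] are not considered here. Put
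$$\omega=\frac\gamma{1+\gamma}=\frac{m+3}{5m+11}.$$

**THEOREM 3.** *Let assumptions (1.1) hold, $0<\alpha\le1/2$ and $\beta>0$. Then*
$$0\le V(\alpha,\beta)-V\le C\alpha^\omega|\log\alpha|^2,$$
*and every minimizer $u_{\alpha\beta}$ of (0.4) satisfies $N(u_{\alpha\beta})\le C\alpha^{\omega-1}|\log\alpha|^2$.*

*For $m\ge2$ and the problem of Theorem 2, minimizers exist, and*
$$V(\alpha,\beta)-V\ge c\,\alpha^\omega|\log\alpha|^{-6}.$$
*For that problem, uniformly in $\beta$,*
$$N(u_{\alpha\beta})=\alpha^{-\frac{4m+8}{5m+11}+o(1)}\qquad(\alpha\to0).$$

PROOF. Let $N_0=\lceil\alpha^{\omega-1}\rceil$. Step controls have $S(u)=0$, so
$$V\le V(\alpha,\beta)\le V_{N_0}+\alpha N_0 .$$
Theorem 1 gives the first estimate. The second follows from $\alpha N(u_{\alpha\beta})\le V(\alpha,\beta)-V$.

In the problem of Theorem 2, $f^0$ does not depend on the derivatives, so minimizers exist by [7, Theorem 3 and Remark 1]. The set $M$ is finite, so every piecewise continuous control is a step control.

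If $N(u)>N_0$, then $\alpha N(u)\ge\alpha^\omega$. Otherwise $I(u)\ge V_{N_0}\ge c\alpha^\omega|\log\alpha|^{-6}$. This proves the lower bound.

Finally, for $N=\max(2,N(u_{\alpha\beta}))$ we have
$$cN^{-\gamma}(\log N)^{-6}\le I(u_{\alpha\beta})\le C\alpha^\omega|\log\alpha|^2 .$$
Since $\omega/\gamma=1-\omega=(4m+8)/(5m+11)$, this and the upper bound for $N(u_{\alpha\beta})$ give the last assertion. ∎
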